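\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\ft}{^{\mathrm{ft}}}
\newcommand{\fin}{\hfill$\square$}
\numberwithin{equation}{section}

\begin{document}

\title{\bf Optimal error directions in heteroscedastic\\ deconvolution regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study pointwise regression with H\"older smoothness when the covariates are measured by $k$ laboratories whose known error laws differ in direction as well as in size. For error characteristic functions that are controlled, with their derivatives, by decreasing ellipsoidal envelopes, we determine up to constants the smallest minimax risk that any arrangement of the directions allows. The answer is a single equation, valid for all $k$ and all laboratory sizes. In the plane, with one exact coordinate, standard normal errors and laboratories of equal size, the squared risk falls from $(\log n)^{-\beta}$ for one direction to $n^{-2\beta/(2\beta+3)}$ for about $n^{1/(2\beta+3)}$ directions, and it cannot fall further. Random directions can be suboptimal; ours come from a covering theorem for functions on the sphere. For fixed $k$, rank-one normal errors, a known heavy-tailed design and a Fourier smoothness class, we also find the best asymptotic constant.
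\end{abstract}

\section{Introduction}

Errors in the covariates make nonparametric regression much harder. Carroll and Hall (1988) and Fan (1991) for densities, and Fan and Truong (1993) for regression, related the attainable rate to the decay of the error characteristic function. For normal errors the rate is only logarithmic. Delaigle and Meister (2007, 2008) gave each observation its own error law, as is appropriate when several laboratories pool their data. Shi, Bai and Song (2020) treated partial contamination, in which some covariates are exact. Thiam (2026) combined the two extensions: the covariate is a pair $(X_j,T_j)$, the first coordinate is exact, and the second carries an error whose law depends on $j$.

In that model every laboratory errs in the same direction. But errors that are both partial and heteroscedastic can also differ in which linear combination of the covariates they leave intact. A sensor that finds the bearing of a distant object accurately and its range poorly errs along its line of sight, and a second sensor has another line of sight. We keep the sample sizes and the error laws fixed, allow the errors of each laboratory to be rotated, and ask how far the rate can be improved.

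Let $d\ge2$, and split $\{1,\dots,n\}$ into nonempty sets $J_1,\dots,J_k$, the laboratories. We observe $(W_j,Y_j)$, where
\begin{equation}\label{model}
Y_j=r(Z_j)+\varepsilon_j,\qquad W_j=Z_j+O_iU_j,\qquad \Eb(\varepsilon_j\mid Z_j)=0,\qquad j\in J_i .
\end{equation}
The pairs $(Z_j,Y_j)$ are iid, and $Z_j$ has density $f$ on $\R^d$. The errors $U_j\in\R^d$ are independent of these pairs and of each other. Their characteristic functions $\varphi_j$ are known, and their laws may be degenerate. The \emph{arrangement} $O=(O_1,\dots,O_k)$ consists of known orthogonal matrices. The model of Thiam (2026) has $d=2$, all $O_i$ equal to the identity, and the first coordinate of each $U_j$ equal to zero.

We estimate $r$ at a point, which we take to be the origin. Write $g\ft(\xi)=\int e^{\mathrm i\xi\cdot z}g(z)dz$, $m=rf$, and
\[
\psi_j(\xi)=\varphi_j(O_i^\top\xi)\quad(j\in J_i),\qquad \Sigma(\xi)=\sum_{j=1}^n|\psi_j(\xi)|^2 .
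\]
Fix a kernel $L$ such that $L\ft$ is smooth, even, $[0,1]$-valued, supported in the unit ball and equal to $1$ near $0$. The weights of Delaigle and Meister (2007) give
\begin{equation}\label{kernel}
K_j(w)=\frac1{(2\pi)^d}\int e^{\mathrm i\xi\cdot w}L\ft(h\xi)\frac{\overline{\psi_j(\xi)}}{\Sigma(\xi)}\,d\xi ,
\end{equation}
and, with $B$ the constant of Section~\ref{results}, we put
\begin{equation}\label{estim}
\widehat m_n=\sum_jY_jK_j(W_j),\qquad \widehat f_n=\sum_jK_j(W_j),\qquad
\widehat r_n=\frac{\widehat m_n}{\max(\widehat f_n,1/B)} .
\end{equation}
Our main theorem is a lower bound valid for all arrangements and all estimators, together with an arrangement for which \eqref{estim} attains it.

Multivariate deconvolution with a common anisotropic error law is treated by Comte and Lacour (2013) and Scricciolo (2026). Bovy, Hogg and Roweis (2011) and Soloff, Guntuboyina and Sen (2025) fit mixtures when the error covariance varies between observations. The closest ideas come from tomography. Normal errors with a rotating axis are the model of time-of-flight emission tomography (Snyder, Thomas and Ter-Pogossian, 1981), where weights like those in \eqref{kernel} are also used. It is understood there that the noisy coordinate reduces the number of angles needed (Vandenberghe et al., 2006). The exponent $2\beta/(2\beta+3)$ is the classical one for planar tomography with all angles available (Korostelev and Tsybakov, 1993). To our knowledge, the minimax rate under the best arrangement of $k$ directions has not been determined before, even for identical laboratories.

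The main difficulty is the construction. Each laboratory carries information on part of a sphere of frequencies, and with normal errors a single small gap spoils the rate. The parts have unequal sizes and shapes, and the information of one laboratory may be spread over many scales. We show that the profiles can always be rotated so that the minimum of their sum is controlled by its average (Lemma~\ref{sphere}). This is an analogue, for functions on a sphere, of the theorems of Moon and Moser (1967) and Groemer (1982) on covering a cube by convex sets of large total volume. One step uses a halving strategy in the spirit of the tenure game of Spencer (1994).

Section~\ref{results} states the assumptions and the two theorems. Section~\ref{examples} works out the rates for the usual error families, and Section~\ref{proofs} contains the proofs.

\section{Assumptions and main results}\label{results}

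Fix $\beta>0$ and put $\kappa=2\beta+d$. The H\"older norm of order $\beta$ controls the derivatives up to order $\lceil\beta\rceil-1$, and the H\"older constants of exponent $\beta+1-\lceil\beta\rceil$ of the highest ones. Let $\mathcal F$ be the class of laws of $(Z,Y)$ that satisfy the following conditions.
\begin{itemize}
\item[\bf(B1)] On the unit ball, $f$ and $m$ have H\"older norm of order $\beta$ at most $B$.
\item[\bf(B2)] The functions $f$, $|r|$ and $f\,\Eb(Y^2\mid Z=\cdot)$ are at most $B$ on $\R^d$, and $f(0)\ge1/B$.
\end{itemize}
We take $B\ge1$ large enough that the product Cauchy density meets the conditions on $f$.

We assume that each laboratory has a $d\times d$ matrix $A_i$ of operator norm $1$, and each observation a continuous nonincreasing function $\phi_j:[0,\infty)\to(0,1]$, such that the following hold for some $D\ge1$, all $j\in J_i$ and all $\xi\in\R^d$.
\begin{itemize}
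\item[\bf(C1)] $|\varphi_j(\xi)|\ge\phi_j(|A_i\xi|)$.
\item[\bf(C2)] $\varphi_j$ is $d$ times continuously differentiable, and $|\partial^\alpha\varphi_j(\xi)|\le D\,\phi_j(|A_i\xi|/D)$ for $0\le|\alpha|\le d$.
\end{itemize}
These are multivariate versions of the envelope conditions of Delaigle and Meister (2007) and Thiam (2026). In the plane they ask for two derivatives where the latter paper asks for one. They hold for the normal and Laplace-type families
\[
\varphi_j(\xi)=\exp(-\tau_j^2|A_i\xi|^2/2),\qquad \varphi_j(\xi)=(1+\tau_j^2|A_i\xi|^2)^{-\gamma_j/2},
\]
with $\tau_j,\gamma_j\ge0$ bounded above, and the two families may be mixed within a laboratory. Partial contamination corresponds to singular $A_i$. The laboratories and their error laws may depend on $n$.

The minimax risk of an arrangement, and the best such risk, are
\[
\Rc_n(O)=\inf_{\widetilde r}\sup_{\mathcal F}\Eb|\widetilde r-r(0)|^2,\qquad \Rc_n^*=\inf_O\Rc_n(O).
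\]
Let $d\theta$ be the uniform probability measure on the unit sphere $\Sp$, and define
\begin{equation}\label{F}
S_i(v)=\sum_{j\in J_i}\phi_j(v)^2,\qquad
F_n(a)=\sum_{i=1}^k\int_{\Sp}\min\Big\{1,\frac{S_i(a|A_i\theta|)}{a^{2\beta+d}}\Big\}\,d\theta .
\end{equation}
The $i$th term is the share of the frequencies of length $a$ that laboratory $i$ can resolve. The function $F_n$ is continuous, decreases from $k$ to $0$, and decreases strictly where it is below $1$. Hence there is a unique $a_n$ with
\begin{equation}\label{an}
F_n(a_n)=1/2 .
\end{equation}

\begin{theorem}\label{main}
Assume (C1) and (C2), and let $a\ge1$.
\begin{enumerate}
\item If $F_n(a)\ge\mu>0$, there are an arrangement $O$ and a bandwidth $h\asymp1/a$ for which
\[
\sup_{\mathcal F}\Eb|\widehat r_n-r(0)|^2\le Ca^{-2\beta}.
\]
\item If $F_n(a)\le1/2$, then $\Rc_n(O)\ge ca^{-2\beta}$ for every arrangement $O$.
\end{enumerate}
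The constants depend only on $d,\beta,B,D$ and, in part 1, on $\mu$ and $L$. In particular, whenever $a_n\ge1$,
\[
\Rc_n^*\asymp a_n^{-2\beta},
\]
uniformly in the number of laboratories, their sizes and their error laws.
\end{theorem}

The arrangement in part 1 depends on $\beta$ and on the error laws, but not on $r$, $f$ or the point of estimation. The lower bound is proved with a fixed product density $f$. It therefore remains true when the design is known and the covariates are independent.

For $k=1$, $d=2$ and Laplace errors of fixed scale in one coordinate, the theorem gives $n^{-2\beta/(2\beta+6)}$, the usual balance of bias and variance. Theorem 2 of Thiam (2026) presents the slower rate $n^{-(2\beta-1)/(2\beta+5)}$ as optimal, so its lower bound cannot hold as stated. In the notation of that paper, the two hypotheses differ by order $a_n^{-\beta}$, and the constant $D$ in the proof is zero. All our comparisons are with the faster rate.

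When $k$ is fixed and the errors are normal of fixed variance, the gain from rotation is a constant factor. We can compute it in a class suited to exact constants. Fix a bounded continuous density $f_0$ with
\begin{equation}\label{tail}
f_0(z)\ge c_0(1+|z|^2)^{-d},\qquad z\in\R^d,
\end{equation}
for some $c_0>0$. Let $\mathcal G$ consist of the laws with $f=f_0$ and $\Eb(Y^2\mid Z)\le B$ for which $m$ is continuous and $(2\pi)^{-d}\int|\xi|^\beta|m\ft(\xi)|d\xi\le1$.

\begin{theorem}\label{constant}
Fix $k$ and $\sigma_1,\dots,\sigma_k>0$, and suppose that each $|J_i|/n$ is bounded away from zero. Let the errors of laboratory $i$ be $N(0,\sigma_i^2)$ multiples of a unit vector $\omega_i\in\R^d$. Then, uniformly in $\omega=(\omega_1,\dots,\omega_k)$,
\[
\inf_{\widetilde r}\sup_{\mathcal G}\Eb|\widetilde r-r(0)|^2=\frac{1+o(1)}{f_0(0)^2}\Big(\frac{\sigma(\omega)^2}{\log n}\Big)^{\beta},
\qquad \sigma(\omega)=\max_{|\theta|=1}\min_i\sigma_i|\omega_i\cdot\theta| .
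\]
In every dimension $d\ge2$, the minimum of $\sigma(\omega)$ is the solution $\sigma_*\in(0,\min_i\sigma_i]$ of
\[
\sum_{i=1}^k\arcsin\frac{\sigma_*}{\sigma_i}=\frac\pi2 ,
\]
and it is attained by coplanar directions.
\end{theorem}

The last assertion rests on the proof of Fejes T\'oth's zone conjecture by Jiang and Polyanskii (2017). For two laboratories it reads $\sigma_*^{-2}=\sigma_1^{-2}+\sigma_2^{-2}$, whereas a common direction gives $\sigma(\omega)=\min(\sigma_1,\sigma_2)$. For equal variances the best arrangement multiplies the asymptotic risk by $\sin^{2\beta}(\pi/2k)$. With $\beta=2$ and three laboratories this factor is $1/16$.

\section{Examples}\label{examples}

Suppose first that each $A_i$ is an orthogonal projection of rank $q$, with $1\le q<d$. This is the case of $q$ contaminated and $d-q$ exact coordinates. The set $\{\theta:|A_i\theta|\le u\}$ has measure of order $u^q$ for $0<u\le1$. Since $S_i$ is nonincreasing, it follows that
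\begin{equation}\label{Fq}
F_n(a)\asymp a^{-q}\sum_{i=1}^k\int_0^a\min\{1,a^{-\kappa}S_i(v)\}\,v^{q-1}dv .
\end{equation}
For $q=1$ the $i$th integral is the width of the frequency band that laboratory $i$ resolves. Theorem~\ref{main} then says that these widths add under the best arrangement.

\begin{corollary}\label{partial}
Assume (C1) and (C2) with projections of rank $q$, $1\le q<d$, and suppose that $\int_0^\infty\phi_j(v)^2v^{q-1}dv\le D$ for all $j$. Put $k_n=n^{q/(2\beta+d+q)}$.
\begin{enumerate}
\item However the sample is divided into laboratories, $\Rc_n^*\ge c\,n^{-2\beta/(2\beta+d+q)}$. This order is attained if no laboratory has more than $n/k_n$ observations.
\item For $k\le k_n$ laboratories of equal size and $\phi_j=\phi$ for all $j$,
\[
\Rc_n^*\asymp
\begin{cases}
\{k^{2/q}\log(ek_n/k)\}^{-\beta},&\phi(v)=e^{-v^2/2},\\[1mm]
(nk^{2\gamma/q-1})^{-2\beta/(2\beta+2\gamma+d)},&\phi(v)=(1+v^2)^{-\gamma/2},\ \gamma>q/2 .
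\end{cases}
\]
\end{enumerate}
\end{corollary}

With enough directions, each contaminated coordinate thus costs one extra dimension, whether the errors are normal or of Laplace type with $\gamma>q/2$. For both families an order of $k_n$ directions is necessary and sufficient for this. Table~\ref{tab} shows the rates in the setting of Thiam (2026).

\begin{table}[htb]
\centering
\begin{tabular}{lccc}
\toprule
&$k=1$&$1\le k\le k_n$&$k\ge k_n$\\
\midrule
Normal&$(\log n)^{-\beta}$&$\{k^2\log(ek_n/k)\}^{-\beta}$&$n^{-2\beta/(2\beta+3)}$\\
Laplace&$n^{-2\beta/(2\beta+6)}$&$(nk^3)^{-2\beta/(2\beta+6)}$&$n^{-2\beta/(2\beta+3)}$\\
\bottomrule
\end{tabular}
\caption{Order of $\Rc_n^*$ for $d=2$, $q=1$ and $k$ identical laboratories, with $k_n=n^{1/(2\beta+3)}$.}
\label{tab}
\end{table}

A gain does not require any coordinate to be exact.

\begin{corollary}\label{cov}
Let $k\le n^{1/(\kappa+2)}$ laboratories of equal size have centred normal errors whose covariance has eigenvalues $1=\sigma_1^2\ge\dots\ge\sigma_d^2\ge0$. For large $n$, uniformly in $k$ and the eigenvalues,
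\[
\Rc_n^*\asymp\Big(\frac{\bar\sigma^2}{\log n}\Big)^\beta,\qquad
\bar\sigma=\max\Big\{\sigma_d,\ \max_{1\le\nu<d}\Big(\frac{\sigma_1\cdots\sigma_\nu}{k}\Big)^{1/\nu}\Big\}.
\]
\end{corollary}

As $k$ grows, the effective noise level $\bar\sigma$ moves from the largest standard deviation towards the smallest. Finally, the construction in Theorem~\ref{main} cannot be replaced by independent uniform rotations.

\begin{proposition}\label{random}
In Corollary~\ref{cov}, let $d=2$, $\sigma_2=0$ and $k\to\infty$. If the $O_i$ are independent uniform rotations, then $\Rc_n(O)\ge c(\log k)^{2\beta}\Rc_n^*$ with probability tending to one.
\end{proposition}

\subsection*{Conclusion}
Equation \eqref{an} gives, up to constants, all that can be gained by varying the direction of the errors between laboratories. We have assumed that the error laws, the arrangement and $\beta$ are known. The envelopes must be ellipsoidal, which excludes independent Laplace errors in two or more coordinates. We do not know whether an analogous formula holds for those errors, nor the exact constant over the H\"older class $\mathcal F$.

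\section{Proofs}\label{proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. We first record two consequences of (C2). Since $d\ge2$, we have $\Eb|U_j|^2=-\Delta\varphi_j(0)\le dD$. Also $|\nabla\varphi_j|\le D\sqrt d$, so $|\varphi_j|\ge1/2$ on the ball of radius $\rho=1/(2D\sqrt d)$. Taking $\xi$ with $|A_i\xi|=|\xi|=\rho$ in (C2) gives
\begin{equation}\label{low}
\phi_j(\rho/D)\ge1/(2D).
\end{equation}
Define
\[
\Phi_j(\xi)=\sup_{|\eta-\xi|\le1}\ \max_{|\alpha|\le d}|\partial^\alpha\psi_j(\eta)| ,
\]
and let $u=|A_iO_i^\top\xi|$. By (C2), $\Phi_j(\xi)\le C\phi_j((u-1)_+/D)$. For $u\ge2$ this is at most $C\phi_j(u/(2D))$. For $u<2$ it is at most $2CD\phi_j(\rho u/(2D))$, by \eqref{low}. Hence, for some $D_1\ge1$ depending only on $d$ and $D$,
\begin{equation}\label{Phi}
\Phi_j(\xi)\le D_1\,\phi_j(|A_iO_i^\top\xi|/D_1),\qquad j\in J_i .
\end{equation}

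\begin{lemma}\label{upper}
For every arrangement and every $h>0$,
\[
\sup_{\mathcal F}\Eb|\widehat r_n-r(0)|^2\le Ch^{2\beta}+C\int_{|\xi|\le1/h}\frac{d\xi}{\Sigma(\xi)} .
\]
\end{lemma}

\subsection*{Proof of Lemma \ref{upper}}
We have $\Eb[Y_je^{\mathrm i\xi\cdot W_j}]=m\ft(\xi)\psi_j(\xi)$. Conditioning on $U_j$ and using (B2) gives $\Eb[Y_j^2K_j(W_j)^2]\le B\|K_j\|_2^2$. By Parseval's identity,
\begin{equation}\label{meanvar}
\Eb\widehat m_n=\frac1{(2\pi)^d}\int m\ft(\xi)L\ft(h\xi)d\xi,\qquad
\operatorname{Var}\widehat m_n\le\frac B{(2\pi)^d}\int_{|\xi|\le1/h}\frac{d\xi}{\Sigma(\xi)} .
\end{equation}
The mean equals $\int L(u)m(hu)du$. Let $P$ be the Taylor polynomial of $m$ at $0$ of degree $\lceil\beta\rceil-1$. Then $|m(z)-P(z)|\le C|z|^\beta$ for all $z$, by (B1) inside the unit ball and by (B2) outside it. The kernel $L$ is a Schwartz function with integral $1$ whose other moments vanish, so the bias is at most $Ch^\beta$. The same bounds hold for $\widehat f_n$. Finally,
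\[
|\widehat r_n-r(0)|\le B|\widehat m_n-m(0)|+B^2|\widehat f_n-f(0)| . \tag*{$\square$}
\]

The next lemma is Le Cam's two-point method with a heavy-tailed design, as in Fan (1991). The perturbation may be placed on any separated set of frequencies. Fix a real even Schwartz function $\chi$ with $\chi(0)=1$ such that $\chi\ft$ is nonnegative and supported in the unit ball.

\begin{lemma}\label{lower}
Let $f_0$ satisfy \eqref{tail}, and let $\Xi\subset\R^d$ be a nonempty finite set with pairwise distances at least $2$. Put
\[
m_\delta(z)=\frac{\delta\chi(z)}{|\Xi|}\sum_{\xi\in\Xi}\cos(\xi\cdot z),\qquad
V=\frac1{|\Xi|^2}\sum_{\xi\in\Xi}\sum_{j=1}^n\Phi_j(\xi)^2 ,
\]
where $\delta>0$ is so small that $\delta|\chi|\le f_0$. Under $\Pb_\pm$, let $Z$ have density $f_0$, and let $Y\in\{-1,1\}$ have regression function $r_\pm=\pm m_\delta/f_0$. Then every estimator satisfies
\[
\max_\pm\Eb_\pm|\widetilde r-r_\pm(0)|^2\ge\frac{\delta^2}{f_0(0)^2}\big(1-C\delta\sqrt V\big).
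\]
\end{lemma}

\subsection*{Proof of Lemma \ref{lower}}
Let $\lambda_j$ be the law of $O_iU_j$, and let $\Pb_0$ correspond to $\delta=0$. Under $\Pb_\pm$ the pair $(W_j,Y_j)$ has density $\frac12(f_0*\lambda_j\pm y\,m_\delta*\lambda_j)(w)$. Its chi-squared divergence from the law under $\Pb_0$ is
\[
I_j=\int\frac{(m_\delta*\lambda_j)^2}{f_0*\lambda_j} .
\]
Since $\Pb(|U_j|^2\le2dD)\ge1/2$, condition \eqref{tail} gives $f_0*\lambda_j(w)\ge c(1+|w|^2)^{-d}$. Moreover $m_\delta$ is the real part of the function $g$ with $g\ft=\delta|\Xi|^{-1}\sum_{\xi\in\Xi}\chi\ft(\cdot-\xi)$, and the supports of these summands do not overlap. By Parseval's identity and Leibniz's rule,
\[
I_j\le C\int(1+|w|^2)^d|g*\lambda_j|^2\le C\sum_{|\alpha|\le d}\|\partial^\alpha(g\ft\psi_j)\|_2^2\le\frac{C\delta^2}{|\Xi|^2}\sum_{\xi\in\Xi}\Phi_j(\xi)^2 .
\]
For the laws of the observed sample, the Kullback divergence of $\Pb_\pm$ from $\Pb_0$ is at most $\sum_jI_j\le C\delta^2V$. By Pinsker's inequality, $\int\min(d\Pb_+,d\Pb_-)\ge1-C\delta\sqrt V$. To conclude, integrate the inequality $\frac12\sum_\pm|\widetilde r-r_\pm(0)|^2\ge\delta^2/f_0(0)^2$ against $\min(d\Pb_+,d\Pb_-)$. \fin

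\medskip
We now construct the arrangement, by solving a covering problem first on a tree, then on a cube and then on the sphere. A \emph{branch} of a tree is a path from the root to a leaf.

\begin{lemma}\label{tree}
Let $c_{il}\ge0$, for $i$ in a finite set and $0\le l\le l^*$, satisfy
\[
\sum_lc_{il}\le1\quad\text{for every }i,\qquad \sum_{i,l}2^{-l}c_{il}\ge10 .
\]
Each $i$ can be assigned a branch of the binary tree of depth $l^*$ so that the following holds. If every $i$ puts weight $c_{il}$ on the vertex of depth $l$ of its branch, for each $l$, then every branch of the tree carries total weight at least $1$.
\end{lemma}

\subsection*{Proof of Lemma \ref{tree}}
Put $e_{il}=\sum_{l'\ge l}2^{l-l'}c_{il'}\in[0,1]$, so that $e_{i,l-1}=c_{i,l-1}+e_{il}/2$. All indices start at the root. At a vertex of depth $l-1$, sort the indices present by decreasing $e_{il}$. Send to the left child the longest initial segment whose sum of $e_{il}$ is at most half of the total, and send the others to the right child.

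Fix any branch. Let $n_l$ be the number of indices present at its vertex of depth $l$, and let $E_l$ and $C_l$ be the sums of $e_{il}$ and $c_{il}$ over these indices. The half-total used at depth $l-1$ equals $E_{l-1}-C_{l-1}$. Let $\tau$ be the first $l$ with $E_l-C_l<1$. It exists because $E_{l^*}=C_{l^*}$. Consider $1\le l\le\tau$, so that $E_{l-1}-C_{l-1}\ge1$.

If the branch turns right to reach depth $l$, then $E_l\ge E_{l-1}-C_{l-1}$.

If it turns left, then $n_l\ge1$, because each $e_{il}$ is at most $1$. The left segment consists of the largest terms and has at most half of their sum, so $n_l\le n_{l-1}/2$. The first term not in the segment is at most $E_l/n_l$, and adding it would exceed the half-total. Therefore $(1+1/n_l)E_l\ge E_{l-1}-C_{l-1}$.

Read backwards from $\tau$, the values of $n_l$ at the left turns are at least $1,2,4,\dots$. The product of the factors $1+1/n_l$ over the left turns is thus at most
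\[
\prod_{s\ge0}(1+2^{-s})\le2\cdot\tfrac32\cdot\tfrac54\,e^{1/4}<5 .
\]
Chaining the inequalities gives
\[
10\le E_0\le5(C_0+\dots+C_{\tau-1}+E_\tau)\le5(C_0+\dots+C_\tau+1),
\]
so that $C_0+\dots+C_\tau\ge1$. \fin

\begin{lemma}\label{cube}
Let $p\ge1$. For $i$ in a finite set, let $H_i:[0,\infty)\to[0,1]$ be nonincreasing, and let $N_i(t)=\max_{l\le p}\sigma_{il}|t_l|$, where $1=\sigma_{i1}\ge\dots\ge\sigma_{ip}\ge0$. If
\[
\sum_i\int_{[0,1]^p}H_i(N_i(t))\,dt\ge M_p:=22p\,4^p ,
\]
there are points $y_i\in\R^p$ such that $\sum_iH_i\big(N_i(y-y_i)/2\big)\ge1$ for all $y\in[0,1]^p$.
\end{lemma}

\subsection*{Proof of Lemma \ref{cube}}
A \emph{shape} is an axis-parallel box, up to translation, whose side lengths belong to $\{1,\frac12,\frac14,\dots\}$. We write $|R|$ for the volume of a shape $R$. The volumes of all shapes add up to $2^p$.

\emph{Step 1: layers.} Round each $\sigma_{il}$ down to $2^{-b_{il}}$, where $0=b_{i1}\le\dots\le b_{ip}$ are integers or $+\infty$. The resulting seminorm $N_i'$ satisfies $N_i/2\le N_i'\le N_i$. For integers $s\ge0$, let $R_{is}$ be the shape with sides $2^{-(s-b_{il})_+}$, $l\le p$. Put $c_{i0}=H_i(1)$ and $c_{is}=H_i(2^{-s})-H_i(2^{1-s})$ for $s\ge1$. If $y$ and $y_i$ lie in a common box of shape $R_{is}$, then $N_i'(y-y_i)\le2^{-s}$, and so
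\begin{equation}\label{layer}
H_i\big(N_i(y-y_i)/2\big)\ge c_{i0}+\dots+c_{is}.
\end{equation}
In the other direction, $H_i(N_i(t))\le\sum_sc_{is}\mathbf 1\{N_i'(t)\le2^{1-s}\}$ for almost every $t\in[0,1]^p$. The set in the $s$th indicator has volume at most $2^p|R_{is}|$ in the cube. Hence $\sum_{i,s}c_{is}|R_{is}|\ge22p\,2^p$. We keep finitely many terms of this sum, with total at least $21p\,2^p$.

\emph{Step 2: phases.} Put $b_{i,p+1}=\infty$, and say that $(i,s)$ is in phase $\nu\in\{1,\dots,p\}$ if $b_{i\nu}\le s<b_{i,\nu+1}$. Some phase $\nu$ contributes at least $21\cdot2^p$. We keep only its terms, and only the indices $i$ that occur in them. Let $R_i=R_{i,b_{i\nu}}$. Within this phase, $R_{i,b_{i\nu}+l}$ is obtained from $R_i$ by halving each of the first $\nu$ sides $l$ times. Summing over the terms kept, put
\[
w_i=\sum_sc_{is}\frac{|R_{is}|}{|R_i|}\le1,\qquad\text{so that}\qquad\sum_iw_i|R_i|\ge21\cdot2^p .
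\]

\emph{Step 3: bundles.} For each shape $R$, group the indices with $R_i=R$ into disjoint bundles whose sums of $w_i$ lie in $[10,11)$, leaving a remainder with sum less than $10$. Attach a box of shape $R$ to each bundle. The remainders contribute at most $10\cdot2^p$ to $\sum_iw_i|R_i|$. The attached boxes therefore have total volume at least $(21-10)2^p/11=2^p$.

Turn the box of a bundle into a binary tree by halving its first $\nu$ sides in cyclic order. For each term $(i,s)$ kept, give $i$ the weight $c_{is}$ at depth $\nu(s-b_{i\nu})$, and give it weight zero at the other depths. The vertices at that depth are boxes of shape $R_{is}$, and $2^{-\nu(s-b_{i\nu})}=|R_{is}|/|R_i|$. Lemma~\ref{tree} applies, and we put $y_i$ in the leaf assigned to $i$. By \eqref{layer}, the sum of $H_i(N_i(y-y_i)/2)$ over the bundle is at least $1$ at every point $y$ of the box. Call such a box \emph{covered}.

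\emph{Step 4: merging.} A covered box stays covered when it is translated together with its points $y_i$. Two covered boxes of the same shape, other than the unit cube, can thus be joined so as to double a side shorter than $1$. This preserves the total volume and reduces the number of boxes. Repeat it for as long as possible. If no unit cube appeared, the final boxes would have distinct shapes, and their total volume would be less than $2^p$. So a unit cube is covered, and we translate it to $[0,1]^p$. The unused points $y_i$ are arbitrary. \fin

\begin{lemma}\label{sphere}
For every $d\ge2$ and $\mu>0$ there is $c>0$ with the following property. Let $G_1,\dots,G_k:[0,\infty)\to[0,1]$ be nonincreasing, and let $A_1,\dots,A_k$ be $d\times d$ matrices of operator norm $1$ with $\sum_i\int_{\Sp}G_i(|A_i\theta|)d\theta\ge\mu$. Then there are orthogonal matrices $O_i$ such that
\[
\sum_{i=1}^kG_i(|A_iO_i^\top\xi|)\ge c\qquad\text{for all }|\xi|\le c .
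\]
\end{lemma}

\subsection*{Proof of Lemma \ref{sphere}}
By the singular value decomposition we may assume that $A_i$ is diagonal, with entries $1=\sigma_{i1}\ge\dots\ge\sigma_{id}\ge0$. Put $p=d-1$, and define $N_i$ as in Lemma~\ref{cube}. If $g\ge0$ is nonincreasing in each variable, then
\begin{equation}\label{compare}
\int_{\Sp}g(|\theta_1|,\dots,|\theta_p|)\,d\theta\le C_d\int_{[0,1]^p}g(t)\,dt .
\end{equation}
Indeed, write $\theta=\zeta/|\zeta|$ with $\zeta$ uniform in the unit ball. Then $|\theta_l|\ge|\zeta_l|$, and $(|\zeta_1|,\dots,|\zeta_p|)$ has a bounded density. Now $|A_i\theta|\ge\sigma_{id}\vee N_i(\theta_1,\dots,\theta_p)$. So the functions $g_i(t)=G_i(\sigma_{id}\vee N_i(t))$ have total integral at least $2\mu'$ on $[0,1]^p$, where $\mu'=\mu/(2C_d)$.

Choose $\epsilon\in(0,1]$ with $\mu'/\epsilon\ge d(M_p+1)$. If $\sum_iG_i(\epsilon)\ge\mu'$, then every choice of the $O_i$ gives a sum of at least $\mu'$ for $|\xi|\le\epsilon$, and we are done. Otherwise, since $g_i(t)\le G_i(\epsilon)$ for $t_1\ge\epsilon$, the slab $t_1\le\epsilon$ carries total integral at least $\mu'$. With $H_i(s)=G_i(\sigma_{id}\vee\epsilon s)$ we get
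\[
\sum_i\int_{[0,1]^p}H_i(N_i(t))\,dt\ge\sum_i\int_{[0,1]^p}g_i(\epsilon t_1,t_2,\dots,t_p)\,dt\ge\frac{\mu'}\epsilon\ge d(M_p+1).
\]
Each term on the left is at most $1$. We can therefore form $d$ disjoint groups of indices, each satisfying the hypothesis of Lemma~\ref{cube}.

The $b$th group will serve the cone on which $|\xi_b|=\max_l|\xi_l|$. A permutation of the coordinates can be absorbed in the $O_i$, so it suffices to treat $b=d$. Take the points $y_i$ of Lemma~\ref{cube} for this group, and put $v_i=(2y_i-\mathbf 1,1)\in\R^d$, where $\mathbf 1=(1,\dots,1)\in\R^p$. Let $e_1,\dots,e_d$ be the standard basis. Apply the Gram--Schmidt process to $v_i,e_p,\dots,e_1$, in this order, and call the result $o_d,o_p,\dots,o_1$. Let $O_i$ have columns $o_1,\dots,o_d$.

Every $\xi$ in the cone can be written, for some $y\in[0,1]^p$, as
\[
\xi=\xi_d\,(2y-\mathbf 1,1)=\xi_d\Big(v_i+2\sum_{l\le p}(y-y_i)_l\,e_l\Big).
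\]
For $l\le p$, the vector $o_l$ is orthogonal to $v_i,e_{l+1},\dots,e_p$. As the $\sigma_{il}$ decrease in $l$,
\[
\sigma_{il}|o_l\cdot\xi|\le2|\xi|\sum_{l'\le l}\sigma_{il'}|(y-y_i)_{l'}|\le2d\,|\xi|\,N_i(y-y_i).
\]
Also $\sigma_{id}|o_d\cdot\xi|\le\sigma_{id}|\xi|$. For $|\xi|\le\epsilon/(4d^{3/2})$ it follows that
\[
|A_iO_i^\top\xi|\le\sigma_{id}\vee\big(\epsilon N_i(y-y_i)/2\big).
\]
Hence $G_i(|A_iO_i^\top\xi|)\ge H_i(N_i(y-y_i)/2)$, and the sum over the group is at least $1$. \fin

\subsection*{Proof of Theorem \ref{main}}
For part 1, apply Lemma~\ref{sphere} with $G_i(s)=\min\{1,a^{-\kappa}S_i(as)\}$. By (C1), the resulting arrangement satisfies
\[
\Sigma(\xi)\ge\sum_iS_i(|A_iO_i^\top\xi|)\ge ca^\kappa\qquad\text{for }|\xi|\le ca .
\]
Lemma~\ref{upper} with $h=1/(ca)$ bounds the risk by $C(a^{-2\beta}+a^{d-\kappa})=2Ca^{-2\beta}$.

For part 2, fix any arrangement. By rotation invariance, the function
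\[
\theta\mapsto\sum_i\min\{1,a^{-\kappa}S_i(a|A_iO_i^\top\theta|)\}
\]
has mean $F_n(a)\le1/2$. So it is less than $1$ on a set $\Theta\subset\Sp$ of measure at least $1/2$. On $\Theta$ no term is truncated, and hence $\sum_iS_i(a|A_iO_i^\top\theta|)<a^\kappa$. Let
\[
\Omega=\{s\theta:\ \theta\in\Theta,\ D_1a\le s\le2D_1a\}.
\]
By \eqref{Phi} and monotonicity, $\sum_j\Phi_j^2\le D_1^2a^\kappa$ on $\Omega$. Let $\Xi$ be a maximal subset of $\Omega$ with pairwise distances at least $2$. The balls of radius $2$ around its points cover $\Omega$, whose volume is at least $ca^d$. Thus $|\Xi|\ge ca^d$, and $V\le Ca^{2\beta}$ in Lemma~\ref{lower}.

Take for $f_0$ the product Cauchy density, which satisfies \eqref{tail}, and take $\delta=\epsilon a^{-\beta}$. Since $a\ge1$, the derivatives of $m_\delta$ of order $l$ are bounded by $C_l\delta a^l$. Its H\"older norm of order $\beta$ is therefore at most $C\epsilon$. For a small constant $\epsilon$, both laws of Lemma~\ref{lower} are defined and belong to $\mathcal F$, and $C\delta\sqrt V\le1/2$. This gives $\Rc_n(O)\ge ca^{-2\beta}$. \fin

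\subsection*{Proof of Theorem \ref{constant}}
We start with the last assertion. For $0\le w\le\pi$, a zone of width $w$ is a set $\{\theta\in\Sp:|u\cdot\theta|\le\sin(w/2)\}$ with $|u|=1$. Jiang and Polyanskii (2017) proved that finitely many zones that cover the sphere have total width at least $\pi$. For $d=2$ this follows by comparing lengths. For $s\le\min_i\sigma_i$, the zones $\{|\omega_i\cdot\theta|\le s/\sigma_i\}$ have widths $2\arcsin(s/\sigma_i)$, and they cover the sphere exactly when $s\ge\sigma(\omega)$. Since $\sigma(\omega)\le\min_i\sigma_i$, we get $\sigma(\omega)\ge\sigma_*$.

Conversely, divide a half-circle in a fixed plane into consecutive arcs of lengths $2\arcsin(\sigma_*/\sigma_i)$. Take $\omega_i$ in this plane, orthogonal to the midpoint of the $i$th arc. Every unit vector $\theta$ of the plane satisfies $\sigma_i|\omega_i\cdot\theta|\le\sigma_*$ for some $i$. Projecting onto the plane shows the same for every $\theta\in\Sp$. Thus $\sigma(\omega)=\sigma_*$.

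Now let $\omega$ be arbitrary, write $s=\sigma(\omega)\in[\sigma_*,\min_i\sigma_i]$, and fix $\epsilon\in(0,1)$. All the estimates below are uniform in $\omega$.

For the upper bound put $a=s^{-1}\sqrt{(1-\epsilon)\log n}$. For each $|\xi|\le a$, some $i$ has $\sigma_i|\omega_i\cdot\xi|\le sa$, so $\Sigma(\xi)\ge|J_i|n^{\epsilon-1}\ge cn^\epsilon$. Use the estimator $\widehat m_n/f_0(0)$ with $h=1/a$ and with $L\ft$ replaced by the indicator of the unit ball. The formulas \eqref{meanvar} still hold, with $B\|f_0\|_\infty$ in place of $B$. The variance of $\widehat m_n$ is $O(a^dn^{-\epsilon})$. By Fourier inversion its bias is at most $(2\pi)^{-d}\int_{|\xi|>a}|m\ft|\le a^{-\beta}$.

For the lower bound put $a=s^{-1}\sqrt{(1+\epsilon)\log n}$. Let $\theta$ attain the maximum that defines $\sigma(\omega)$, and apply Lemma~\ref{lower} with $\Xi=\{a\theta\}$ and $\delta=(a+1)^{-\beta}$. Since $\chi\ft\ge0$,
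\[
(2\pi)^{-d}\int|\xi|^\beta|m_\delta\ft(\xi)|\,d\xi\le\delta(a+1)^\beta\chi(0)=1,
\]
so both laws belong to $\mathcal G$ for large $n$. We have $\sigma_i|\omega_i\cdot\theta|\ge s$ for every $i$, and therefore
\[
\Phi_j(a\theta)^2\le Ca^{2d}\exp\{-(sa-\sigma_i)^2\}=n^{-1-\epsilon+o(1)},\qquad j\in J_i .
\]
Hence $V\to0$, and the risk is at least $(1-o(1))a^{-2\beta}/f_0(0)^2$. Let $\epsilon\to0$ in both bounds. \fin

\subsection*{Proof of Corollary \ref{partial}}
By \eqref{Fq}, $F_n(a)\le Cna^{-\kappa-q}$. Part 2 of Theorem~\ref{main} with $a=Cn^{1/(\kappa+q)}$ gives the lower bound in part 1. At $a=n^{1/(\kappa+q)}$ we have $a^\kappa=n/k_n$. If all $|J_i|\le n/k_n$, nothing is truncated in \eqref{Fq}, and \eqref{low} gives $F_n(a)\ge cna^{-\kappa-q}=c$. Part 1 of Theorem~\ref{main} then applies.

For part 2, write $a=k^{1/q}w$ with $w\ge1$, and put
\[
x=\frac n{ka^\kappa}=\Big(\frac{k_n}k\Big)^{(\kappa+q)/q}w^{-\kappa}.
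\]
In the normal case take $w^2=\log(ek_n/k)$, so that $x\ge c$ and $\log(e+x)\asymp w^2$. In the other case choose $w$ so that $x=w^{2\gamma}$, which gives $w\ge1$ and $a^{\kappa+2\gamma}=nk^{2\gamma/q-1}$. In both cases, the integrals of $\min\{1,x\phi(v)^2\}v^{q-1}$ over $[0,w]$ and over $[0,\infty)$ are of order $w^q=a^q/k$. By \eqref{Fq}, $F_n(a)\ge c$ and $F_n(\lambda a)\le C\lambda^{-q}$ for $\lambda\ge1$. Theorem~\ref{main} gives $\Rc_n^*\asymp a^{-2\beta}$. \fin

\subsection*{Proof of Corollary \ref{cov}}
We may take $A_i=A=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ and $S_i(v)=(n/k)e^{-v^2}$. Note that $1/k\le\bar\sigma\le1$. Let $\epsilon\in(0,1)$ be a small constant.

The set of $\theta$ with $\sigma_l|\theta_l|\le\bar\sigma$ for all $l<d$ has measure at least $c\prod_{l<d}\min(1,\bar\sigma/\sigma_l)\ge c/k$. On this set $|A\theta|^2\le d\bar\sigma^2$. For $a=\epsilon\sqrt{\log n}/\bar\sigma$ and large $n$, we have there
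\[
a^{-\kappa}S_i(a|A\theta|)\ge n^{1-d\epsilon^2}k^{-1-\kappa}(\log n)^{-\kappa/2}\ge1 .
\]
So $F_n(a)\ge c$.

Next take $a=\sqrt{\log(4n)}/(\epsilon\bar\sigma)$. The set $\{|A\theta|>\epsilon\bar\sigma\}$ contributes at most $1/4$ to $F_n(a)$. Its complement is empty if $\bar\sigma=\sigma_d$. Otherwise $\bar\sigma^\nu=\sigma_1\cdots\sigma_\nu/k$ for some $\nu<d$, and by \eqref{compare} the complement has measure at most $C\prod_{l\le\nu}(\epsilon\bar\sigma/\sigma_l)=C\epsilon^\nu/k$. So $F_n(a)\le1/2$ for small $\epsilon$. Theorem~\ref{main} gives both bounds. \fin

\subsection*{Proof of Proposition \ref{random}}
Let $\omega_i$ be the error direction of laboratory $i$. The lines $\omega_i^\perp$ are independent uniform points on a circle of length $\pi$. The largest spacing of $k$ such points is asymptotic to $\pi\log k/k$ in probability, so it exceeds $\log k/k$ with probability tending to one. The unit vector $\theta$ that bisects this gap then satisfies $|\omega_i\cdot\theta|\ge\log k/(\pi k)$ for all $i$.

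Put $a=\pi D_1k\sqrt{\log n}/\log k$ and $\Xi=\{a\theta\}$. By \eqref{Phi}, $V\le D_1^2$. As in the proof of Theorem~\ref{main}, Lemma~\ref{lower} with $\delta=\epsilon a^{-\beta}$ gives $\Rc_n(O)\ge ca^{-2\beta}$. By Corollary~\ref{cov}, $\Rc_n^*\asymp(k^2\log n)^{-\beta}$, and the claim follows. \fin

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Bovy, J., Hogg, D. W. and Roweis, S. T. (2011), Extreme deconvolution: inferring complete distribution functions from noisy, heterogeneous and incomplete observations. \emph{Annals of Applied Statistics}, 5, 1657--1677.
\item Carroll, R. J. and Hall, P. (1988), Optimal rates of convergence for deconvolving a density. \emph{Journal of the American Statistical Association}, 83, 1184--1186.
\item Comte, F. and Lacour, C. (2013), Anisotropic adaptive kernel deconvolution. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 49, 569--609.
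\item Delaigle, A. and Meister, A. (2007), Nonparametric regression estimation in the heteroscedastic errors-in-variables problem. \emph{Journal of the American Statistical Association}, 102, 1416--1426.
\item Delaigle, A. and Meister, A. (2008), Density estimation with heteroscedastic error. \emph{Bernoulli}, 14, 562--579.
\item Fan, J. (1991), On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Annals of Statistics}, 19, 1257--1272.
\item Fan, J. and Truong, Y. K. (1993), Nonparametric regression with errors in variables. \emph{Annals of Statistics}, 21, 1900--1925.
\item Groemer, H. (1982), Covering and packing properties of bounded sequences of convex sets. \emph{Mathematika}, 29, 18--31.
\item Jiang, Z. and Polyanskii, A. (2017), Proof of L\'aszl\'o Fejes T\'oth's zone conjecture. \emph{Geometric and Functional Analysis}, 27, 1367--1377.
\item Korostelev, A. P. and Tsybakov, A. B. (1993), \emph{Minimax Theory of Image Reconstruction}. New York: Springer.
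\item Moon, J. W. and Moser, L. (1967), Some packing and covering theorems. \emph{Colloquium Mathematicum}, 17, 103--110.
\item Scricciolo, C. (2026), Adaptive minimax multivariate $L^1$-deconvolution: harmonic-mean rates under noise filtering, and a 1-Wasserstein equivalence. arXiv:2610.11760.
\item Shi, J., Bai, X. and Song, W. (2020), Partial deconvolution estimation in nonparametric regression. \emph{Canadian Journal of Statistics}, 48, 535--560.
\item Snyder, D. L., Thomas, L. J. and Ter-Pogossian, M. M. (1981), A mathematical model for positron-emission tomography systems having time-of-flight measurements. \emph{IEEE Transactions on Nuclear Science}, 28, 3575--3583.
\item Soloff, J. A., Guntuboyina, A. and Sen, B. (2025), Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. \emph{Journal of the Royal Statistical Society, Series B}, 87, 1--32.
\item Spencer, J. (1994), Randomization, derandomization and antirandomization: three games. \emph{Theoretical Computer Science}, 131, 415--429.
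\item Thiam, B. (2026), Partial heteroscedastic deconvolution estimation in nonparametric regression. arXiv:2601.20341.
\item Vandenberghe, S., Daube-Witherspoon, M. E., Lewitt, R. M. and Karp, J. S. (2006), Fast reconstruction of 3D time-of-flight PET data by axial rebinning and transverse mashing. \emph{Physics in Medicine and Biology}, 51, 1603--1621.
\end{list}

\end{document}
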